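\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\mg}{m_{\mathrm{graph}}}
\newcommand{\mn}{m_{\mathrm{node}}}
\DeclareMathOperator{\Aut}{Aut}

\title{How Many Features Are Graph Neural Networks Missing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fereydounian, Hassani and Karbasi showed that one extra feature per node lets a graph neural network (GNN) generate every permutation-compatible function of weighted graphs on $n$ nodes. We ask how many extra features are needed when they must be continuous functions of the graph that do not depend on the node labels, as subgraph counts and most structural encodings are. For input features of fixed dimension, we prove that: (i) for graph-level functions, the optimal number is $n/2+O(1)$ when $n$ is odd, and $(3n+2^{\nu})/4+O(\nu)$ when $n$ is even and $2^\nu$ is the largest power of two dividing $n$; (ii) for node-level functions it is $\Theta(n^2)$, and for infinitely many $n$ it is $\binom n2-O(n)$, so each node must receive almost as many numbers as the whole graph has weights; (iii) the quadratic lower bound persists for higher-order GNNs of any order $o(n)$. The lower bounds allow arbitrary depth, width and message functions. The upper bounds use polynomial features and three continuous layers. The arithmetic of $n$ enters through the largest number of involutions in a group of order $n$.
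\end{abstract}

\section{Introduction}

Graph neural networks compute by passing messages between nodes, and this limits them to the distinctions made by the Weisfeiler--Lehman (WL) test \cite{xu,morris}. A common remedy is to append precomputed features to the nodes before message passing starts.

Fereydounian, Hassani and Karbasi \cite{fhk} showed that this remedy is complete for weighted graphs. They call a graph function \emph{permutation compatible} if it commutes with relabeling the nodes. Once distinct scalars are appended to the node features, a GNN with three layers generates any such function exactly \cite[Theorem 3.5]{fhk}. They point to two further desirable properties. The augmentation should be independent of the node labeling, since otherwise one graph has up to $n!$ different presentations \cite[Section 4]{fhk}. The computation should also be continuous, so that multi-layer perceptrons can approximate it \cite[Section 3.3]{fhk}.

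We determine how far their theorem can be improved in these two directions at once. Call a deterministic rule for choosing the extra features an \emph{encoding} if it is continuous and independent of the labels. As in \cite{fhk}, the rule is fixed before the target function is known. If either requirement is dropped, one feature per node is enough. With both, the number of features must grow with the graph, at very different rates for graph-level and node-level targets.

\medskip
\noindent\textbf{Our Contributions} are the following.
\begin{enumerate}
\item For graph-level functions, we find the optimal dimension of an encoding for every $n$, up to an additive error that is at most logarithmic and is bounded for odd $n$. It is about $n/2$ for odd $n$, about $3n/4$ for $n\equiv2\pmod 4$, and about $n$ for powers of two.
\item For node-level functions, we show that the optimal dimension lies between $n^2/4-O(n)$ and $n^2/2+O(n)$. It equals $n^2/2-O(n)$ for infinitely many $n$. This is so even though the GNN also reads all the weights.
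\item We extend the node-level lower bounds to GNNs of order $k$, at the cost of replacing $n$ by $n-O(k)$.
\end{enumerate}

\subsection{Related Work}

Many encodings have been proposed, including subgraph and homomorphism counts \cite{bouritsas,barcelo}, random-walk statistics \cite{dwivedi} and stable spectral features \cite{huang}. These works analyze particular encodings, whereas we optimize over all of them. Random features \cite{sato,abboud} give up determinism and are not encodings in our sense; see \cite{nerem} for recent limits on their power.

The best general upper bound we know comes from Dym and Gortler \cite{dg}; see also \cite{amir}. For a finite group acting linearly on $\R^D$, they show that $2D+1$ generic invariants separate the orbits. This gives encodings of dimension $n^2+O(n)$ for both of our problems. We use their dimension-counting method, and reduce the bound to at most $n+O(1)$ at the graph level and by half at the node level.

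We know of no earlier lower bound for our problems that grows with $n$. Topology has been used to rule out continuous canonicalization \cite{dls} and to bound the latent dimension of networks on sets \cite{wagstaff,syed}. In the latter results, all information about the input passes through the latent vector. Here the GNN sees the graph itself as well as the encoding, so a collision of the encoding is useful only if message passing cannot resolve it.

Several ideas in the proofs come from elsewhere. The sphere in Proposition~\ref{prop:sphere} was suggested by the nonembeddability argument for octahedralized complexes in \cite{ados}. Our parity gadget adapts the construction of Cai, F\"urer and Immerman \cite{cfi}. Proposition~\ref{prop:zero} uses the index method of Fadell and Husseini \cite{fh} with Dickson polynomials, as in work on mass partitions \cite{mvz}. The bound on involutions in Appendix~\ref{app:orbits} is known \cite{en}, and we include its short proof.

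\medskip
\noindent\textbf{Implications of our results.} No list of fewer than $\lfloor (n-13)^2/4\rfloor$ weighted subgraph counts, continuous spectral features or learned continuous equivariant features makes GNNs universal for node-level tasks on weighted graphs. A list of $n+O(1)$ polynomial features does so for graph-level tasks. Hence an encoding with which GNNs distinguish all non-isomorphic graphs can still be a factor of order $n$ too small for node-level prediction.

\section{Preliminaries}

Throughout, $n\ge3$, $d\ge0$ and $[n]=\{1,\dots,n\}$. We use the model of \cite{fhk}.

\begin{definition}[Graphs]
A graph $G=(W,X)\in\G_{n,d}$ has a real weight $w_{ij}=w_{ji}$ for every pair of distinct nodes $i,j\in[n]$, and a feature $x_i\in\R^d$ at every node. We identify $\G_{n,d}$ with $\R^{\binom n2+nd}$. For $\pi\in S_n$, the graph $\pi G$ is obtained by renaming each node $i$ as $\pi(i)$. We write $G\cong G'$ if $G'=\pi G$ for some $\pi$, and $(G,i)\cong(G',j)$ if some such $\pi$ has $\pi(i)=j$.
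\end{definition}

\begin{definition}[Graph functions]
A graph function is a tuple $F=(f_1,\dots,f_n)$ of maps from $\G_{n,d}$ to a common Euclidean space. It is \emph{permutation compatible} if $f_{\pi(i)}(\pi G)=f_i(G)$ for all $\pi$, $i$ and $G$. It is \emph{graph-level} if, in addition, $f_1=\dots=f_n$.
\end{definition}

\begin{definition}[GNN]
A GNN starts from $h_i^{(0)}=x_i$, applies finitely many layers
\[
h_i^{(k)}=\sum_{j\ne i}\phi_k\bigl(h_i^{(k-1)},h_j^{(k-1)},w_{ij}\bigr),
\]
and outputs the final states. The $\phi_k$ are arbitrary maps between Euclidean spaces. The GNN is \emph{continuous} if each $\phi_k$ is continuous everywhere.
\end{definition}

\begin{definition}[Universal encodings]
An \emph{encoding of dimension $m$} is a continuous permutation-compatible function $Y=(y_1,\dots,y_n)$ with $y_i:\G_{n,d}\to\R^m$. Let $G^Y$ be the graph $G$ with $x_i$ replaced by $(x_i,y_i(G))$.

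The encoding is \emph{node-universal} if, for every continuous permutation-compatible $F$, some GNN $H$ satisfies $H(G^Y)=F(G)$ for all $G\in\G_{n,d}$. It is \emph{graph-universal} if this holds for every continuous graph-level $F$. The least dimensions of such encodings are $\mn(n,d)$ and $\mg(n,d)$.
\end{definition}

\begin{example}
The weighted triangle count $y_i=\sum_{j,l}w_{ij}w_{jl}w_{li}$, with $w_{ii}=0$, is an encoding. So are the diagonals of $W^2,\dots,W^n$, and the output of any continuous equivariant network. The min-cut value is a continuous graph-level function.
\end{example}

\section{Main Results}

Let $2^{\nu(n)}$ be the largest power of two dividing $n$, and put
\[
\kappa(n)=\begin{cases}(n+1)/2,& n\text{ odd},\\[2pt] \bigl(3n+2^{\nu(n)}\bigr)/4,& n\text{ even}.\end{cases}
\]

\begin{theorem}[Graph-level functions]\label{thm:graph}
For all $n\ge3$ and $d\ge0$,
\[
\kappa(n)-\nu(n)-4\ \le\ \mg(n,d)\ \le\ \kappa(n)+d .
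\]
\end{theorem}

The optimal dimension is therefore far from monotone in $n$. For $d=0$, the theorem gives the following ranges.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$n$&1023&1024&1025&1026\\
\midrule
$\mg(n,0)$&508--512&1010--1024&509--513&765--770\\
\bottomrule
\end{tabular}
\end{center}

Node-level functions are much more expensive. For $N\ge4$, let $2^\ell$ be the largest power of two not exceeding $N-2$, and put
\begin{equation}\label{eq:L}
L(N)=\max\left\{\left\lfloor\frac{(N-1)^2}{4}\right\rfloor,\ \binom{2^\ell}{2}+1\right\}.
\end{equation}

\begin{theorem}[Node-level functions]\label{thm:node}
For all $n\ge16$ and $d\ge0$,
\[
L(n-12)\ \le\ \mn(n,d)\ \le\ \binom n2+nd+1 .
\]
In particular, $\mn(n,d)\ge\lfloor(n-13)^2/4\rfloor$, and $\mn(n,d)>\binom{n-14}2$ whenever $n-14$ is a power of two.
\end{theorem}

\begin{remark}
The proofs give more on both sides. Below the lower bounds, every encoding has a polynomial target on which every GNN errs by at least $1/2$, within a fixed compact set of graphs. Approximation is thus no cheaper than exact generation. The upper bounds hold for almost every polynomial encoding of a suitable degree, with continuous three-layer GNNs. We do not claim that these encodings are efficiently computable.
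\end{remark}

Theorems~\ref{thm:graph} and~\ref{thm:node} are proven in Appendices~\ref{app:graph} and~\ref{app:node}. Section~\ref{sec:sketch} describes the main steps.

\subsection{Continuity and Node Labeling}

Both requirements on an encoding are needed for the lower bounds. Without label independence, the constant feature $y_i=i$ suffices \cite[Theorem 4.1]{fhk}. Without continuity, a single real number $y_i$ can code the isomorphism class of $(G,i)$.

Unlike \cite{fhk}, we do not require the augmented features to be distinct, because an encoding takes equal values at nodes related by an automorphism. Our notion of a continuous GNN also differs from what distinct features can provide. Graphs with distinct features are dense in $\G_{n,d}$ for $d\geq1$. A continuous GNN that computed the min-cut value on them would compute it everywhere, and would separate a hexagon from two triangles. So the continuity statement in \cite[Corollary 3.14]{fhk} cannot be read as continuity everywhere. With a universal encoding, that stronger form does hold.

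\subsection{Symmetric Graphs and Proof Sketch}\label{sec:sketch}

\noindent\textbf{(i) Counting weights per orbit.} A GNN can compute the multisets of weights and features, which determine $G$ up to finitely many rearrangements. The encoding has to tell these apart. If $\Aut(G)$ has $r$ orbits on the nodes, a failure imposes $rm$ independent equations on the encoding. For a generic encoding, this cannot happen when $rm$ exceeds the dimension of the space of graphs with that symmetry. The next proposition bounds this dimension.

\begin{proposition}\label{prop:orbits}
A subgroup of $S_n$ with $r$ orbits on $[n]$ has at most $r(\kappa(n)-1)$ orbits on unordered pairs of distinct nodes.
\end{proposition}

\noindent\textbf{(ii) Building a sphere of indistinguishable pairs.} Equality holds in Proposition~\ref{prop:orbits} for a suitable group of order $n$ acting on itself. On weighted Cayley graphs of this group, a GNN sees only the common value of the $y_i$ and the multiset of weights. Swapping disjoint pairs among $N$ weights gives an antipodal family with $N/2$ parameters. The following nonlinear family has $N-1$ parameters, which makes the Borsuk--Ulam bound match step (i).

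\begin{proposition}\label{prop:sphere}
For every $N\ge1$ there is a continuous map $a_N:\R^{N-1}\to\R^N$ such that $a_N(-\theta)$ is always a rearrangement of $a_N(\theta)$, and $a_N(-\theta)\ne a_N(\theta)$ whenever some $|\theta_j|>1$.
\end{proposition}

\noindent\textbf{(iii) Forcing two nodes to collide.} At the node level, the $m$ features of two particular nodes may have to register a change in almost all the weights. A \emph{core} is a finite set $U$ with an action of $\Gamma=\F_2^\ell$ that has a free orbit $\Gamma o$, together with a nonzero linear form $\chi:\Gamma\to\F_2$. The group acts on the space $V=\R^{\binom U2}$ of weights on $U$.

\begin{proposition}\label{prop:zero}
For every $N\ge4$ there are a core with $|U|=N$ and a compact $\Gamma$-invariant set $\Sigma\subset\{\xi\in V:\|\xi\|_\infty<1/2\}$, on which $\Gamma$ acts freely, with the following property. If $m<L(N)$, then every continuous $\Delta:\Sigma\to\R^m$ satisfying
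\begin{equation}\label{eq:odd}
\Delta(\gamma\xi)=(-1)^{\chi(\gamma)}\Delta(\xi)\qquad(\gamma\in\Gamma,\ \xi\in\Sigma)
\end{equation}
has a zero.
\end{proposition}

\noindent\textbf{(iv) Hiding the collision from message passing.} We attach a twelve-node parity gadget to the core, and take $\Delta$ to be the difference between the encodings of two gadget nodes. No automorphism maps one of these nodes to the other. Every path of nonzero weights from them to the core, however, passes through a pair of nodes that an automorphism does exchange. No encoding can split those pairs. At a zero of $\Delta$, the two nodes therefore keep equal states in every GNN.

\section{Higher-Order GNNs Versus Encodings}

Step (iv) suggests that a stronger network might need a much smaller encoding. We show that this requires order linear in $n$.

The \emph{bijective $(k+1)$-pebble game} is played on two copies of a graph with $k+1$ pairs of pebbles. In each round, Spoiler picks up a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the correspondence between pebbled nodes always preserves equality, weights and features.

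A \emph{model of order $k$} is any graph function whose outputs at $i$ and $j$ agree whenever Duplicator wins with one pair initially on $(i,j)$. This game characterizes the $k$-dimensional (folklore) WL test \cite{cfi,hella}, and these tests bound the usual higher-order GNNs \cite{morris,maron,geerts}.

\begin{theorem}[Higher-order models]\label{thm:higher}
There is an absolute integer constant $C$ with the following property. Let $k\ge1$ and $n\ge Ck+4$, and let $Y$ be an encoding of dimension $m<L(n-Ck)$. Then there are $G\in\G_{n,d}$ and nodes $i,j$ with $(G,i)\not\cong(G,j)$ such that every model of order $k$ has equal outputs at $i$ and $j$ on $G^Y$.
\end{theorem}

The proof is in Appendix~\ref{app:higher}. For $k=o(n)$, node-level universality still requires $(1/4-o(1))n^2$ features, and $(1/2-o(1))n^2$ along an infinite sequence of $n$. Along that sequence, a model of order $k$ has no asymptotic advantage over a three-layer GNN.

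\section*{Conclusion}

A continuous, label-independent augmentation that makes GNNs universal needs about $\kappa(n)$ features per node for graph-level functions and $\Theta(n^2)$ for node-level functions. The first quantity is determined asymptotically for all $n$. For the second, we have obtained the sharp constant $1/2$ only along an infinite sequence of $n$, and in general a constant between $1/4$ and $1/2$. Closing this gap is left open, as is the graph-level problem for higher-order models.

\appendix

\section{Preliminaries for appendices}

We use the Borsuk--Ulam theorem in the following form. If $m<D$, every continuous odd map to $\R^m$ from a sphere about the origin of $\R^D$, in any norm, has a zero.

\begin{lemma}\label{lem:color}
Suppose the nodes of one or two graphs are colored so that nodes $i$ of the same color have the same feature and the same multiset of pairs $(\text{color of }j,\,w_{ij})$, $j\ne i$. Then every GNN has equal outputs at nodes of the same color.
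\end{lemma}
\begin{proof}
The initial state depends only on the color. If this holds for $h^{(k-1)}$, then the sums defining $h^{(k)}$ at two nodes of the same color have the same terms.
\end{proof}

Let $\Pol$ be the finite-dimensional vector space of permutation-compatible functions $p=(p_1,\dots,p_n)$ whose entries are real polynomials of degree at most $4\cdot n!$. Each element of $\Pol^m$ is an encoding of dimension $m$.

\begin{lemma}\label{lem:poly}
Given a list of at most $2n$ rooted graphs $(G',j)$, there is $p\in\Pol$ such that $p_i(G)=0$ exactly when $(G,i)$ is isomorphic to a member of the list.
\end{lemma}
\begin{proof}
For one rooted graph, take $p_i(G)=\prod_{\pi:\,\pi(j)=i}\|G-\pi G'\|^2$. This is permutation compatible and has degree $2(n-1)!$. For a list, multiply these functions.
\end{proof}

Given an encoding $Y$, define
\[
b_i(G)=\Bigl(y_i(G),\ \sum_j\psi\bigl(x_j,y_j(G)\bigr),\ \sum_j\sum_{l\ne j}\psi'(w_{jl})\Bigr),
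\]
where $\psi$ lists all monomials of degree at most $n$ and $\psi'(w)=(w,w^2,\dots,w^{n(n-1)})$. By Newton's identities, the last sum determines the multiset of weights. The middle sum determines the multiset of the vectors $(x_j,y_j(G))$: given two such multisets, apply Newton's identities to a linear functional that is injective on their union.\footnote{The smaller map in \cite[Proposition 3.10(ii)]{fhk} cannot be used here. It sees only two coordinates at a time, so it confuses the four even-weight vectors of $\{0,1\}^3$ with the four odd-weight vectors.} The next lemma follows the three-layer scheme of \cite{fhk}.

\begin{lemma}\label{lem:generate}
Let $F$ be continuous and permutation compatible. Suppose that $b_1(G)=b_1(G')$ implies $f_1(G)=f_1(G')$. Then a continuous three-layer GNN $H$ satisfies $H(G^Y)=F(G)$ for all $G$.
\end{lemma}
\begin{proof}
The map $b_1$ is continuous. It is proper, since $\|G\|^2$ is a linear combination of its coordinates. Hence it is closed, and is a quotient map onto its closed image. So $f_1=\rho\circ b_1$ with $\rho$ continuous on this image, and Tietze's theorem extends $\rho$ to the whole space. Permutation compatibility gives $f_i=\rho\circ b_i$ for every $i$.

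The layer $\phi_1(h,h',w)=(h/(n-1),\psi'(w))$ produces the states $(x_i,y_i,u_i)$, where $u_i=\sum_{l\ne i}\psi'(w_{il})$. In the second layer, let the message from $j$ to $i$ be
\[
\tfrac1{n-1}\bigl(y_i,\psi(x_i,y_i),u_i\bigr)+\bigl(0,\psi(x_j,y_j),u_j\bigr).
\]
This produces $b_i(G)$. Finally take $\phi_3(h,h',w)=\rho(h)/(n-1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:orbits}}\label{app:orbits}

For a finite group $Q$, let $\iota(Q)=|\{g\in Q:g^2=1\}|$.

\begin{lemma}\label{lem:inv}
If $|Q|$ divides $n$, then $n+\iota(Q)\le2\kappa(n)$.
\end{lemma}
\begin{proof}
If $n$ is odd, then $\iota(Q)=1$. Otherwise let $S$ be a Sylow $2$-subgroup of $Q$, and consider a coset $gS\ne S$ with $g^2=1$. The element $g$ does not normalize $S$, since $\langle S,g\rangle$ would then be a larger $2$-group. If $h\in S$ and $(gh)^2=1$, then $h=gh^{-1}g^{-1}$ lies in the proper subgroup $S\cap gSg^{-1}$ of $S$. So in each coset other than $S$, at most half the elements square to $1$. Therefore $\iota(Q)\le(|Q|+|S|)/2\le(n+2^{\nu(n)})/2$.
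\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbits}]
Let $A\le S_n$ have $r$ orbits on nodes and $e$ orbits on pairs. Decompose its permutation character as $\operatorname{fix}=\sum_\zeta c_\zeta\zeta$, over the irreducible complex characters $\zeta$ of $A$. Let $\epsilon_\zeta=|A|^{-1}\sum_g\zeta(g^2)$. The Frobenius--Schur theorem \cite[Chapter 4]{isaacs} states that $\epsilon_\zeta\in\{-1,0,1\}$, and that $\sum_{\zeta\in\operatorname{Irr}(Q)}\epsilon_\zeta\zeta(1)=\iota(Q)$ for every finite group $Q$.

Burnside's lemma, applied to unordered pairs with repetition allowed, gives
\[
2(e+r)=\frac1{|A|}\sum_{g\in A}\bigl(\operatorname{fix}(g)^2+\operatorname{fix}(g^2)\bigr)=\sum_\zeta c_\zeta(c_\zeta+\epsilon_\zeta).
\]
Let $Q$ be the quotient of $A$ by the normal subgroup generated by all point stabilizers. Its order divides the size of every orbit, and hence divides $n$.

By Frobenius reciprocity, each orbit contributes to $c_\zeta$ the dimension of the subspace that one of its point stabilizers fixes in the representation $\zeta$. So $c_\zeta\le r\zeta(1)$, with equality exactly when $\zeta$ factors through $Q$. For all other $\zeta$, integrality gives $c_\zeta+\epsilon_\zeta\le r\zeta(1)$. Consequently,
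\[
2(e+r)\le r\sum_\zeta c_\zeta\zeta(1)+r\sum_{\zeta\in\operatorname{Irr}(Q)}\epsilon_\zeta\zeta(1)=r\bigl(n+\iota(Q)\bigr)\le2r\kappa(n),
\]
where the last step is Lemma~\ref{lem:inv}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sphere}}

\begin{proof}
Set $a_1=0$. Given $a_N$, write $u=a_N(\theta)$ and $v=a_N(-\theta)$, and define
\[
a_{N+1}(\theta,\tau)=\begin{cases}
(u_1,\dots,u_{N-1},\ u_N+\tau-1,\ u_N),&\tau\ge1,\\[2pt]
\bigl(u,\ \frac{1+\tau}2u_N+\frac{1-\tau}2v_N\bigr),&|\tau|\le1,\\[2pt]
(u,\ v_N-\tau-1),&\tau\le-1.
\end{cases}
\]
The formulas agree at $\tau=\pm1$, so the map is continuous. Negating $\theta$ exchanges $u$ and $v$. To compare $a_{N+1}(\theta,\tau)$ with $a_{N+1}(-\theta,-\tau)$, we may assume $\tau\ge0$.

If $\tau\le1$, the two vectors are $u$ and $v$ with the same number appended, and both claims follow by induction. If $\tau>1$, the second vector is $(v,u_N+\tau-1)$. Both vectors then consist of the entries of $u$ together with $u_N+\tau-1$, and their last coordinates differ.
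\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\begin{proof}
\textbf{Upper bound.} Let $m=\kappa(n)+d$. Call $Y\in\Pol^m$ \emph{bad} if $b_1(G)=b_1(G')$ for some $G\not\cong G'$. By Lemma~\ref{lem:generate}, it suffices to show that the bad encodings have measure zero.

A \emph{rearrangement} is a map $\Lambda:\G_{n,d}\to\G_{n,d}$ that permutes the $\binom n2$ weights and, independently, the $n$ feature vectors. If $b_1(G)=b_1(G')$, then $G'=\Lambda G$ for some $\Lambda$, and each $y_i(G)$ equals some $y_j(G')$.

Fix $\Lambda$, a subgroup $A\le S_n$ with orbit representatives $i_1,\dots,i_r$, and nodes $j_1,\dots,j_r$. There are finitely many such choices. For each, consider the semialgebraic set
\[
Z=\bigl\{(G,Y):\ \Aut(G)=A,\ \ \Lambda G\not\cong G,\ \ y_{i_a}(G)=y_{j_a}(\Lambda G)\text{ for all }a\in[r]\bigr\}.
\]
Every bad $Y$ lies in the projection of one of these sets.

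By Proposition~\ref{prop:orbits}, the graphs fixed by $A$ form a vector space of dimension at most $r(\kappa(n)-1)+rd=r(m-1)$. Fix a graph $G$ that occurs in $Z$. The rooted graphs $(G,i_a)$ are pairwise non-isomorphic, and none is isomorphic to any $(\Lambda G,j)$. By Lemma~\ref{lem:poly}, the $r$ functionals $p\mapsto p_{i_a}(G)-p_{j_a}(\Lambda G)$ on $\Pol$ are linearly independent. So the fiber of $Z$ over $G$ has dimension $m(\dim\Pol-r)$.

The dimension of a semialgebraic set is at most that of its image under a projection plus the largest dimension of a fiber, and projections do not increase dimension \cite{bcr}. Hence
\[
\dim Z\le r(m-1)+m(\dim\Pol-r)<\dim\Pol^m,
\]
and the projection of $Z$ to $\Pol^m$ has measure zero.

\medskip
\noindent\textbf{Lower bound.} Write $\nu=\nu(n)$. If $n$ is odd, let $Q=\Z_n$. If $n=2^\nu s$ with $\nu\ge1$, let $Q$ be the product of $\Z_2^{\nu-1}$ and the dihedral group of order $2s$. In the second case, $\iota(Q)=2^{\nu-1}(s+1)$ and $Q$ is generated by at most $\nu+1$ involutions. In both cases, $Q\setminus\{1\}$ splits into
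\[
\frac{n+\iota(Q)}2-1=\kappa(n)-1
\]
classes $\{g,g^{-1}\}$. An assignment of weights to these classes defines a graph on $Q$ with zero features, in which $\{g,h\}$ has the weight of the class of $g^{-1}h$. Left translations are automorphisms, so every encoding is constant over the nodes of such a graph.

Reserve the class of one generator if $n$ is odd, and the classes of the generating involutions if $n$ is even. Suppose that $N_1$ classes of size one and $N_2$ classes of size two remain, and put
\[
D=\max(N_1-1,0)+\max(N_2-1,0)\ \ge\ \kappa(n)-\nu-4 .
\]
For $\theta=(\theta',\theta'')\in\R^D$ with $\|\theta\|_\infty=2$, give these two lists of classes the weights $a_{N_1}(\theta')$ and $a_{N_2}(\theta'')$, omitting an empty list. Give the reserved classes fixed distinct weights, larger than all values that arise in this way. Call the resulting graph $G(\theta)$.

We claim that $G(\theta)\not\cong G(-\theta)$. After a left translation, an isomorphism would fix the identity of $Q$. If $n$ is odd, it preserves the $n$-cycle of reserved weight, so it is the identity map or inversion. If $n$ is even, it preserves each perfect matching of reserved weight. It then commutes with right multiplication by the generators, so it is the identity map. In either case, every class has the same weight in both graphs. This contradicts Proposition~\ref{prop:sphere}.

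Now let $Y$ be an encoding of dimension $m<D$. The Borsuk--Ulam theorem gives $\theta$ with $y_1(G(\theta))=y_1(G(-\theta))$. All $2n$ nodes of these two graphs have the same augmented feature. By Proposition~\ref{prop:sphere}, they also have the same multiset of incident weights. Lemma~\ref{lem:color}, with a single color, shows that every GNN gives them the same output. The graph-level polynomial $G\mapsto\prod_{\pi\in S_n}\|G-\pi G(\theta)\|^2$ separates the two graphs, so $Y$ is not graph-universal.
\end{proof}

\section{Proof of Proposition~\ref{prop:zero}}

\begin{proof}
We give one core for each term in \eqref{eq:L}.

\medskip
\noindent\textbf{First term.} Let the nonzero element of $\Gamma=\F_2$ swap $\lfloor N/2\rfloor$ disjoint pairs of nodes, and let $\chi$ be the identity. Its $(-1)$-eigenspace in $V$ has dimension
\[
\frac12\left(\binom N2-\left\lfloor\frac N2\right\rfloor\right)=\left\lfloor\frac{(N-1)^2}4\right\rfloor.
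\]
Take a small sphere in this eigenspace for $\Sigma$, and apply the Borsuk--Ulam theorem.

\medskip
\noindent\textbf{Second term.} Let $U$ consist of $\Gamma=\F_2^\ell$, acting on itself by translation, and $N-2^\ell\ge2$ fixed points. Put $q=2^{\ell-1}$. We identify a linear form $\alpha$ on $\Gamma$ with the real representation $\gamma\mapsto(-1)^{\alpha(\gamma)}$.

Every $\alpha\ne0$ occurs in $V$ at least $q+1$ times. Indeed, for each of the $q-1$ nonzero $\eta\in\ker\alpha$, the pairs $\{\gamma,\gamma+\eta\}$ form an orbit $\Gamma/\langle\eta\rangle$, which contributes one copy. The pairs joining $\Gamma$ to a fixed point contribute one further copy for each fixed point.

Let $\lambda_1,\dots,\lambda_\ell$ be the coordinate forms, and set $\chi=\lambda_\ell$. Define
\[
A_j=\lambda_j+\operatorname{span}(\lambda_1,\dots,\lambda_{j-1}),\qquad E_j=\prod_{\alpha\in A_j}\alpha\ \in\ \F_2[\lambda_1,\dots,\lambda_j].
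\]
Let $V_j\subset V$ consist of $q+1$ copies of each $\alpha\in A_j$. Let $\Sigma\subset V_1\oplus\dots\oplus V_\ell$ be the product of small spheres in the $V_j$. If $j$ is the first index with $\lambda_j(\gamma)=1$, then $\gamma$ acts as $-1$ on $V_j$. So $\Gamma$ acts freely on $\Sigma$.

We use mod $2$ cohomology, for which $H^*(B\Gamma)=\F_2[\lambda_1,\dots,\lambda_\ell]$. The top Stiefel--Whitney class of $V_j$ is $E_j^{q+1}$. By the Gysin sequence \cite{ms}, if the top class of a vector bundle is not a zero divisor, then the cohomology of its sphere bundle is that of the base modulo this class. Here $E_j^{q+1}$ is monic in $\lambda_j$, a variable absent from $E_1,\dots,E_{j-1}$. Adding one sphere at a time to the Borel construction therefore gives
\[
H^*(\Sigma/\Gamma)=R[\chi]/(E_\ell^{q+1}),\qquad R=\F_2[\lambda_1,\dots,\lambda_{\ell-1}]/(E_1^{q+1},\dots,E_{\ell-1}^{q+1}).
\]
Suppose that $\Delta$ satisfies \eqref{eq:odd} and has no zero. It is then a nowhere-zero section of $m$ copies of the line bundle with class $\chi$. The top class $\chi^m$ of this bundle vanishes, that is,
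\begin{equation}\label{eq:divides}
E_\ell^{q+1}\ \text{ divides }\ \chi^m\ \text{ in }R[\chi].
\end{equation}

We need two facts about $R$. In the lexicographic order with $\lambda_{\ell-1}>\dots>\lambda_1$, the leading monomials of its relations are $\lambda_j^{2^{j-1}(q+1)}$. These are pairwise coprime, so the relations form a Gr\"obner basis. It follows, first, that $R$ vanishes in degrees above $(q+1)(q-1)=q^2-1$. Second, the product $\delta=E_1\cdots E_{\ell-1}$ satisfies $\delta^{q-1}\ne0$ in $R$, since the leading monomial $\prod_j\lambda_j^{2^{j-1}(q-1)}$ of $\delta^{q-1}$ is divisible by none of those monomials.

Next, put $P_j(T)=\prod_{\alpha\in\operatorname{span}(\lambda_1,\dots,\lambda_j)}(T+\alpha)$. Only powers $T^{2^i}$ occur in $P_j$. This follows by induction, since such a polynomial is additive and hence $P_j(T)=P_{j-1}(T)^2+P_{j-1}(\lambda_j)P_{j-1}(T)$. Thus $E_\ell=P_{\ell-1}(\chi)$ is monic of degree $q$ in $\chi$, its lowest term is $\delta\chi$, and its nonleading coefficients have degree at least $q/2$. The $2q$-th powers of these coefficients vanish in $R$. As $2q$ is a power of two,
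\[
E_\ell^{2q}=\chi^{2q^2}\quad\text{in }R[\chi].
\]
Multiplying \eqref{eq:divides} by $E_\ell^{q-1}$ shows that $\chi^{2q^2}$ divides $\chi^mE_\ell^{q-1}$. The coefficient of $\chi^{m+q-1}$ in the latter polynomial is $\delta^{q-1}\ne0$. Hence $m\ge2q^2-q+1=\binom{2^\ell}2+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:node}}\label{app:node}

We describe the gadget in the generality needed for Theorem~\ref{thm:higher}. Let $B$ be a connected loopless multigraph of minimum degree at least two that stays connected when any one vertex is deleted. Any two edges at a vertex then lie on a common cycle. Fix distinct vertices $s,t$ of $B$, and let $E(v)$ be the set of edges at $v$. For $\sigma\in\F_2^{E(v)}$, let $|\sigma|\in\F_2$ be the sum of its entries.

The gadget has a \emph{fiber} of nodes over each edge and each vertex of $B$. The fiber over an edge $e$ is $\{(e,0),(e,1)\}$. The fiber over a vertex $v$ consists of the pairs $(v,\sigma)$ with $\sigma\in\F_2^{E(v)}$, subject to $|\sigma|=0$ if $v\notin\{s,t\}$. The fibers over $s$ and $t$ split into two \emph{halves} according to $|\sigma|$. Fix nodes $p_0,p_1$ over $t$ of parity $0$ and $1$.

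Given a core $U$, define a graph $G_0$ on the union of $U$ and the gadget. All features are zero. Each of the following sets of pairs receives its own positive integer as a weight, and all other weights are zero:
\begin{itemize}
\item for each incident $v$ and $e$, the pairs $\{(v,\sigma),(e,\sigma(e))\}$;
\item each $\Gamma$-orbit of pairs inside $U$;
\item the pairs $\{(s,\sigma),\gamma o\}$ with $|\sigma|=\chi(\gamma)$.
\end{itemize}
For $\xi\in V$, let $G_\xi$ be $G_0$ with $\xi$ added to the weights inside $U$.

For a vector $z$ over $\F_2$ indexed by the edges of $B$, put $\partial z(v)=\sum_{e\in E(v)}z(e)$ and
\[
\tau_z(e,b)=(e,b+z(e)),\qquad \tau_z(v,\sigma)=(v,\sigma+z|_{E(v)}).
\]
The map $\tau_z$ is undefined over the vertices $v\notin\{s,t\}$ with $\partial z(v)=1$. It permutes every other fiber, and it preserves the weights inside the gadget wherever it is defined.

\begin{lemma}\label{lem:gadget}
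Suppose the gadget has $c\le n-4$ nodes, and let $Y$ be an encoding of dimension $m<L(n-c)$. Then there are a core of size $n-c$ and $\xi\in V$ such that:
\begin{enumerate}[(i)]
\item $Y(G_\xi)$ is constant on each half over $s$, and on every other fiber;
\item $(G_\xi,p_0)\not\cong(G_\xi,p_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the core and the set $\Sigma$ from Proposition~\ref{prop:zero}.

(i) Suppose $\partial z=\chi(\gamma)(\mathbf 1_s+\mathbf 1_t)$. Acting by $\gamma$ on $U$ and by $\tau_z$ on the gadget gives an isomorphism $G_\xi\to G_{\gamma\xi}$.

First take $\gamma=0$, and let $z$ range over the sums of cycles of $B$. The resulting automorphisms are transitive on each half over $s$ or $t$, and on every other fiber. So $Y(G_\xi)$ is constant on these sets for every $\xi$.

For general $\gamma$, take $z=0$ if $\chi(\gamma)=0$, and an $s$--$t$ path otherwise. The isomorphism exchanges the halves over $t$ exactly when $\chi(\gamma)=1$. Hence $\Delta(\xi)=y_{p_0}(G_\xi)-y_{p_1}(G_\xi)$ satisfies \eqref{eq:odd}. By Proposition~\ref{prop:zero}, it vanishes at some $\xi\in\Sigma$. This $\xi$ satisfies (i).

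(ii) Let $\pi$ be an automorphism of $G_\xi$. Since $\|\xi\|_\infty<1/2$, rounding the weights shows that $\pi$ is an automorphism of $G_0$. The set of positive weights at a node of $G_0$ determines whether the node lies in $U$ and, if it does not, which fiber contains it. So $\pi$ preserves $U$ and every fiber. It also preserves $\Gamma o$, whose internal weights occur nowhere else. Write $\pi(o)=\gamma o$.

The weights in $G_0$ from $o$ to the other nodes of $U$ are distinct. Indeed, if $\eta\ne0$ maps $\{o,j\}$ to $\{o,j'\}$, then $\eta o=j'$ and $\eta j=o$, so $j=j'$. It follows that $\pi$ agrees with $\gamma$ on $U$. Then $\gamma\xi=\xi$, and so $\gamma=0$ because $\Gamma$ acts freely on $\Sigma$. In particular, $\pi$ fixes $o$, and hence preserves the halves over $s$.

On the edge fibers, $\pi$ equals $\tau_z$ for some $z$. The gadget weights force $\pi=\tau_z$ on the vertex fibers too. Thus $\partial z(v)=0$ for all $v\ne t$. Since $\sum_v\partial z(v)=0$, also $\partial z(t)=0$. So $\pi$ preserves the halves over $t$, and $\pi(p_0)\ne p_1$.
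\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
\textbf{Lower bound.} Let $B$ consist of $s$ and $t$ joined by two parallel edges. The gadget has $4+2+2+4=12$ nodes. Given $Y$ of dimension less than $L(n-12)$, take $G_\xi$ from Lemma~\ref{lem:gadget}. Use a separate color for each node of $U$, each half over $s$, each edge fiber, and the whole fiber over $t$.

This coloring of $G_\xi^Y$ satisfies the hypothesis of Lemma~\ref{lem:color}. The features are constant on colors by part (i) of Lemma~\ref{lem:gadget}. For the weights, call two nodes neighbors if their weight is nonzero. A node over $s$ or $t$ has one neighbor in each edge fiber. A node in an edge fiber has one neighbor in each half over $s$, and two over $t$. These weights depend only on the fibers involved. Finally, nodes in the same half over $s$ have identical weights to $U$.

Every GNN therefore has equal outputs at $p_0$ and $p_1$. By part (ii) of Lemma~\ref{lem:gadget} and Lemma~\ref{lem:poly}, some permutation-compatible polynomial takes different values there. So $Y$ is not node-universal.

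\medskip
\noindent\textbf{Upper bound.} Let $m=\binom n2+nd+1$. For each rearrangement $\Lambda$, consider the semialgebraic set
\[
\bigl\{(G,Y)\in\G_{n,d}\times\Pol^m:\ (G,1)\not\cong(\Lambda G,1),\ \ y_1(G)=y_1(\Lambda G)\bigr\}.
\]
By Lemma~\ref{lem:poly}, its nonempty fibers over graphs $G$ have codimension $m$ in $\Pol^m$. Since $m>\dim\G_{n,d}$, its projection to $\Pol^m$ has measure zero, as in Appendix~\ref{app:graph}. For $Y$ outside these finitely many projections, $b_1(G)=b_1(G')$ implies $(G,1)\cong(G',1)$. Lemma~\ref{lem:generate} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:higher}}\label{app:higher}

\begin{proof}
We need a multigraph $K$ of bounded degree with $O(k)$ vertices, such that deleting at most $2k+3$ vertices always leaves a component with more than half the vertices of $K$. Call it the \emph{large} component.

Bounded-degree expanders \cite{hlw} have this property. In such a graph on $M$ vertices, every set $S$ with $|S|\le M/2$ has at least $\varepsilon|S|$ neighbors outside $S$, for an absolute $\varepsilon\in(0,1)$. Suppose that deleting fewer than $\varepsilon M/4$ vertices left no large component. Then some union of components would have between $M/4$ and $M/2$ vertices, contradicting expansion. So $M=O(k)$ suffices. We add a Hamiltonian cycle, so that $K$ is also $2$-connected.

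Choose a vertex $s$ of $K$. Form $B$ by joining a new vertex $t$ to $s$ and to another vertex $u_0$. Let $p_0=(t,0)$ and $p_1=(t,\mathbf 1_{tu_0})$. The gadget has at most $Ck$ nodes, for an absolute integer $C$. Since $L$ is nondecreasing, Lemma~\ref{lem:gadget} provides a graph $G_\xi$. It remains to show that Duplicator wins on $G_\xi^Y$ from $(p_0,p_1)$.

Say that the fiber over a vertex of $K$ \emph{touches} that vertex, and that the fiber over an edge touches its endpoints in $K$. Let $T$ consist of $s$ and all vertices touched by pebbled fibers, so that $|T|\le2k+3$. Extend each $\tau_z$ by the identity on $U$. Duplicator maintains a vector $z$ such that
\begin{itemize}
\item $\partial z=\mathbf 1_t+\mathbf 1_u$ for some $u$ in the large component of $K-T$;
\item $\tau_z$ maps each pebbled node of the first copy to its partner.
\end{itemize}
Initially $z=\mathbf 1_{tu_0}$ works, since $K-s$ is connected. The invariant gives $\partial z(s)=0$. So, away from the unpebbled fiber over $u$, the map $\tau_z$ is a bijection that preserves all weights. It preserves the augmented features by Lemma~\ref{lem:gadget}(i). Duplicator therefore does not lose while the invariant holds.

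Suppose Spoiler picks up a pair, and $T$ shrinks to $T'$. The vertex $u$ lies in the large component of $K-T'$. For each fiber $\Phi$, choose a vertex $u_\Phi$ in the large component left after deleting $T'$ and the vertices touched by $\Phi$. Two large components intersect, so there is a path from $u$ to $u_\Phi$ in $K-T'$. Add this path to $z$ to obtain $z_\Phi$. Then $\partial z_\Phi=\mathbf 1_t+\mathbf 1_{u_\Phi}$, and $\tau_{z_\Phi}$ permutes $\Phi$. The path avoids $T'$ and $t$, so $\tau_{z_\Phi}$ agrees with $\tau_z$ on all nodes that are still pebbled.

Duplicator plays the bijection that equals $\tau_{z_\Phi}$ on each fiber $\Phi$ and the identity on $U$. If Spoiler places the pair in $\Phi$, then $z_\Phi$ satisfies the invariant. If Spoiler places it in $U$, then $z$ does. Hence Duplicator wins, while $(G_\xi,p_0)\not\cong(G_\xi,p_1)$ by Lemma~\ref{lem:gadget}(ii).
\end{proof}

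\end{document}
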